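# Decoupled workers beat every data-parallel optimizer in high dimensional feature learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimensional linear regression, splitting a fixed batch among the workers of a two-phase optimizer adds noise and slows training. We prove that the opposite can hold, by the largest possible margin, when a feature must be learned. We study even Gaussian single-index models in dimension $d$ with information exponent $k\ge4$ and generative exponent two, trained online with the square loss. Consider all optimizers that work from gradients averaged over batches of size $B$, on all networks whose first layer has bounded width. We show that the optimal number of steps is $\min\{d,\max\{d^2/B,\ d/B^{1/(k-1)},\ 1\}\}$, up to logarithmic factors. In particular, a batch of size $d$ is no more useful than a single sample. The lower bound allows exact arithmetic and unlimited memory and computation. In contrast, LA-DiLoCo with the same total batch size needs only $\tilde O(\max\{1,d/B\})$ steps, which is optimal. A polynomial separation persists when the inner loop is just two plain SGD steps.

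## 1 Introduction

There are two common ways to spread training over many machines. In data-parallel training, the workers average their gradients and a single optimizer acts on the result. In two-phase training, each worker takes several steps on its own copy of the parameters, and an outer optimizer acts on the average displacement. DiLoCo [3] is the best known example, and Lookahead [2] is its simplest one-worker relative. DiLoCo was designed to save communication, but experiments also find that it tolerates larger batches than data-parallel training [4].

This raises a basic question. Suppose communication is free and the total batch size is fixed. Can decoupling the workers achieve something that no data-parallel optimizer can?

Agarwala [1] studied this comparison for LA-DiLoCo, the variant with SGD in both phases. For nearly isotropic linear regression, that work proves that more workers mean slower convergence at fixed total batch size and learning rates. It leaves open what happens when the curvature changes during training. Known advantages of local steps concern a fixed communication budget [5], implicit regularization near minimizers [6], or heterogeneous clients [7]. Each of these comparisons is against a particular baseline, so a better synchronous optimizer might close the gap.

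We answer the question in the Gaussian single-index model, the standard test case for feature learning. There, online SGD needs about $d^{k-1}$ samples, where $k$ is the information exponent [8]. Batches of size $B$ can reduce the number of steps to about $d^{k-1}/B$ [9]. Existing lower bounds either concern SGD itself [8, 10] or use statistical queries [11], which do not constrain algorithms with precise minibatch gradients [17]. We first determine the limits of data-parallel training:

- For $B\le d$, every data-parallel optimizer needs $\tilde\Omega(d)$ steps. This covers momentum, Adam, Muon, Shampoo, weight averaging and one-worker DiLoCo.
- For every $B$ we give matching upper and lower bounds. The resulting law has three regimes.

We then show that two-phase optimizers escape these limits, on i.i.d. data and with each sample used once:

- LA-DiLoCo with $R$ workers, each running spherical SGD with batch size one, learns in $\tilde O(\max\{1,d/R\})$ steps. At total batch size $d$ this is polylogarithmic, against $\tilde\Omega(d)$ for every data-parallel optimizer.
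- For $k\ge6$ a polynomial separation remains with two unnormalized SGD steps in the inner loop.

Our upper bounds use the known principle that a nonlinear function of the label can lower the information exponent [11]. Earlier work obtains such a nonlinearity by reusing samples [12–14], changing the loss [15], or updating two layers in sequence on one sample [16]. Here the inner loop supplies it. The main technical contribution is the lower bound, which shows that no processing of averaged gradients can replace it.

## 2 Basics of single-index models and data-parallel training

The hidden direction $\theta$ is uniform on the unit sphere of $\mathbb R^d$. Samples are independent copies of

$$x\sim\mathcal N(0,I_d),\qquad z=\theta\cdot x,\qquad y=g(z)+\varsigma N,$$

where $N$ is an independent standard Gaussian. The link $g$ and the noise level $\varsigma>0$ are fixed as $d\to\infty$. We call a function *smooth* if it is $C^\infty$ and each derivative grows at most polynomially. We write $\mathrm{He}_j$ for the Hermite polynomials, $P_w=I-ww^\top$, and $L=\log d$. The notation $\tilde O,\tilde\Omega$ hides powers of $L$.

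The *information exponent* $k$ is the least $j\ge1$ with $\mathbb E[g(z)\mathrm{He}_j(z)]=\mathbb E\,g^{(j)}(z)\ne0$.

**Standing assumption.** The link $g$ is smooth and even, $4\le k<\infty$, and $\mathbb E[y^r\mathrm{He}_2(z)]\neq0$ for some positive integer $r$.

In the language of [11], the generative exponent is then two. The last condition holds for every nonconstant even polynomial $g$. Indeed, $\mathbb E[g^{2j}\mathrm{He}_2]>0$ for large $j$, because $|g|$ is unbounded and $\mathrm{He}_2<0$ only on $(-1,1)$. For the least $r$ with $\mathbb E[g^r\mathrm{He}_2]\ne0$, we have $\mathbb E[y^r\mathrm{He}_2]=\mathbb E[g^r\mathrm{He}_2]$.

**Definition.** A *data-parallel optimizer* with batch size $B$ and width $p$ proceeds in steps. At each step it chooses a matrix $W\in\mathbb R^{d\times p}$ with orthonormal columns, and functions $f:\mathbb R^p\to\mathbb R$ and $h:\mathbb R^p\to\mathbb R^p$. For $B$ fresh samples it then receives all pairs $(a_i,y_i)$, where $a_i=W^\top x_i$, together with

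$$G=\sum_{i=1}^B x_ic_i^\top,\qquad c_i=\big(y_i-f(a_i)\big)\,h(a_i). \tag{1}$$

After $T$ steps it outputs a unit vector $w$. All choices are arbitrary randomized measurable functions of the past, and may depend on $g$ and $\varsigma$.

Consider any network that reads its input through a linear layer with $p$ units. The square-loss gradient of that layer has the form (1). The loss and all other gradients are functions of the pairs $(a_i,y_i)$. The definition therefore includes every optimizer that acts on the averaged gradients of such a network, at any depth and with any schedule. It even allows the architecture to change at every step.

## 3 The limits of data-parallel training

### 3.1 Large batches save few steps

**Theorem 1.** *Fix $p\ge2$ and let*

$$T_*(B)=\min\Big\{d,\ \max\Big\{\frac{d^2}{B},\ \frac{d}{B^{1/(k-1)}}\Big\}\Big\}.$$

*There is a constant $C=C(g,\varsigma,p)$ such that the following hold, uniformly in $B\ge1$.*

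*(a) If $1\le T\le T_*(B)/L^C$, every data-parallel optimizer has $|w\cdot\theta|\le1/L$ with probability $1-o(1)$.*

*(b) Some data-parallel optimizer reaches $|w\cdot\theta|=1-o(1)$ with probability $1-o(1)$ in $L^C\max\{1,T_*(B)\}$ steps.*

The proof is in Appendix A. The three regimes come from different sources of information.

| Batch size | Optimal steps | Bottleneck |
|---|---|---|
| $1\le B\le d$ | $d$ | a whole batch is worth about one sample |
| $d\le B\le d^{(k-1)/(k-2)}$ | $d^2/B$ | the forward pass gives noisy measurements of overlaps |
| $d^{(k-1)/(k-2)}\le B\le d^{k-1}$ | $d/B^{1/(k-1)}$ | overlaps are measured one at a time, until the mean gradient becomes visible |

The hard case is $B\le d$. Each gradient can carry a constant amount of information about $\theta$ in its fluctuations, so counting information does not keep the overlap near $d^{-1/2}$. We must show that this information cannot be turned into a direction.

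To do so, we compare training with a *blind* process, in which the forward pass is independent of the labels. At overlap $m$, one step of each process differs by $\tilde O(m^2+Bm^4)$ in squared Hellinger distance. The raw batch would give $Bm^2$. In the blind process, the posterior of $\theta$ is controlled by one hidden sign per step. These signs behave like an Ising model at high temperature, so the posterior has no preferred direction until $T$ is nearly $d$.

### 3.2 Speedups must come from the number of workers

Suppose now that there are $R$ workers. At every step each worker makes its own query (1) on its own fresh batch, and the workers may communicate freely. This includes two-phase optimizers with arbitrary inner and outer update rules.

**Corollary 2.** *If the batch size per worker is at most $d$, reaching a constant overlap with constant probability takes $\tilde\Omega(d/R)$ steps.*

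*Proof.* Run the workers one after another and apply Theorem 1(a). ∎

## 4 The benefits of decoupled workers

### 4.1 LA-DiLoCo and its effective residual

We train one neuron $\sigma(w\cdot x)$ on the square loss, with $|w|=1$ as in [8, 9]. Put $c(a,y)=(y-\sigma(a))\sigma'(a)$. In each round, every worker starts from $\psi_0=w$ and takes $S$ steps, each on one fresh sample. With $c_t=c(\psi_t\cdot x_t,y_t)$, we consider two inner optimizers:

$$\psi_{t+1}=\frac{\psi_t+\eta c_tP_{\psi_t}x_t}{|\psi_t+\eta c_tP_{\psi_t}x_t|}\quad\text{(spherical)},\qquad\qquad \psi_{t+1}=\psi_t+\eta c_tx_t\quad\text{(plain)}.$$

The outer optimizer is spherical SGD on the average displacement:

$$w\leftarrow\frac{w+\nu P_w\Delta}{|w+\nu P_w\Delta|},\qquad \Delta=\frac1R\sum_{j=1}^R(\psi_{S;j}-w).$$

The total batch size is $B=R$. With the plain inner optimizer and $S=1$, this is ordinary minibatch spherical SGD.

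Take $\eta=\varepsilon/\sqrt d$. One sample then raises the squared norm of a worker's parameters by about $\varepsilon^2c^2$. The spherical optimizer responds by rescaling, and the plain optimizer responds through the radial part of its next gradient. In both cases the sample's contribution is reweighted by a function of its own residual. The relevant functions are

$$\Psi_\varepsilon(c)=\frac{c}{\sqrt{1+\varepsilon^2c^2}}\quad\text{(spherical)},\qquad\qquad \Psi_\varepsilon(c)=-c\,F'(1+\varepsilon^2c^2)\quad\text{(plain)},$$

where $F(q)=\mathbb E(\sigma(\sqrt q\,a)-\mathbb Ey)^2$ and $a\sim\mathcal N(0,1)$. This is a nonlinear counterpart of the effective spectrum in [1] and the surrogate loss in [22].

The true loss has no curvature at zero overlap. The effective problem has curvature proportional to $-\Lambda_\varepsilon$, where

$$\Lambda_\varepsilon=\mathbb E\big[a\,\mathrm{He}_2(z)\,\Psi_\varepsilon(c(a,y))\big],\qquad a\text{ independent of }(z,y).$$

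Let $\Gamma(m)=\mathbb E[g'(\theta\cdot x)\sigma'(w\cdot x)]$ for $w\cdot\theta=m$. This is minus the derivative of the population loss in $m$. We call a smooth $\sigma$ *admissible* if $\Gamma(m)/m^{k-1}$ is bounded below by a positive constant on $(0,1]$, and $\Lambda_\varepsilon>0$ for all small $\varepsilon>0$. Sign conditions of this kind are also needed in [13, 14, 16]. Ours holds for the standard teacher–student pair, and it can be met for every link.

**Proposition 3.** *For either inner optimizer:*

*(a) if $g=\mathrm{He}_k$ with $k\ge4$ even, then $\sigma=g$ is admissible;*

*(b) for every $g$ satisfying the standing assumption, there are admissible $\sigma$ arbitrarily close to $g$ in Gaussian $L^2$.*

### 4.2 LA-DiLoCo attains the optimal speedup

**Theorem 4.** *Use either the spherical inner optimizer with any fixed $S\ge1$ and $\kappa=1$, or the plain one with $S=2$ and $\kappa=d^{-1/2}$. Let $\sigma$ be admissible and $\delta\in(0,1)$. There are constants $\varepsilon>\varepsilon'>0$ with the following property. For any $R\ge1$, set*

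$$\gamma=L^{-5}\min\{1,\kappa R/d\},\qquad K=\lceil L^2/(\gamma\kappa)\rceil.$$

*Start from a uniformly random $w$. Run $K$ rounds with $\eta=\varepsilon/\sqrt d$ and then $K$ rounds with $\eta=\varepsilon'/\sqrt d$, keeping $\nu\eta=\gamma$. Then $|w\cdot\theta|\ge1-\delta$ with probability $1-o(1)$. The number of steps per worker is*

$$O\big(L^7\max\{1,d/R\}\big)\ \ \text{(spherical)},\qquad O\big(L^7\max\{\sqrt d,\ d^2/R\}\big)\ \ \text{(plain)}.$$

The proofs are in Appendix B. When $\sigma=g$, the final excess risk is $O(\delta)$. Together with Theorem 1, the theorem has three consequences.

- For every total batch size $B\le d$, spherical LA-DiLoCo is faster than the best data-parallel optimizer by a factor $B$, up to logarithms. No larger factor is possible, by Corollary 2 and Theorem 1(b).
- At $B=d^{3/2}$, plain LA-DiLoCo takes $\tilde O(\sqrt d)$ steps, while data-parallel training needs $\tilde\Omega(d^{\,1-3/(2k-2)})$. This is a polynomial gap for $k\ge6$, and it is created entirely by the second local step.
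- With $R=1$, Lookahead around spherical SGD learns from $\tilde O(d)$ samples, compared with the $d^{k-1}$ rate of online SGD [8].

## 5 Discussion

In linear regression, the extra noise of small local batches is a cost [1]. In our setting it is the source of the signal. A worker's response to its own noise depends nonlinearly on the label, and averaging over workers makes that response visible. If gradients are averaged first, the same signal is lost, and no later computation recovers it. The largest batch that an optimal method can use at full efficiency is thus polylogarithmic for data-parallel training, and about $d$ for two-phase training. We do not claim that this mechanism explains the language-model observations of [4].

The lower bound has a definite scope. It uses the square loss and fresh batches, so it does not cover per-sample clipping, a redesigned loss, or repeated passes over one batch. These are other ways to insert a nonlinearity before averaging. It also excludes methods that collect additional input statistics, such as K-FAC. Some bound on the width is necessary, since a very wide first layer can store individual samples in its gradient. Evenness is used for the bound $\min\{d,d^2/B\}$ but not for $d/B^{1/(k-1)}$.

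We have not optimized the logarithmic factors. Natural next steps are multi-index targets, sync periods that grow with $d$, and outer momentum.

## Appendix A. Step complexity of data-parallel training

### A.1 Structure of a single step

Constants $C$ may change from line to line. A quantity is *negligible* if it is $O(d^{-A})$ for every $A$. We write $Y\prec\beta$ if $|Y|\le L^C\beta$ outside an event of negligible probability. For Theorem 1(a) we may assume $B\le d^k$, since otherwise $T_*<1$. All estimates are uniform in $B$ and in the query $(W,f,h)$.

We use Hoeffding's inequality, after truncation, in the following form. Suppose the $Y_i$ are independent, $Y_i\prec1$ and $\mathbb EY_i^2\le L^C$. Then for fixed $q_i\in\mathbb R^p$ with $\sum_i|q_i|^2\le p$,

$$\sum_iq_i(Y_i-\mathbb EY_i)\prec1. \tag{2}$$

Fix $\theta$ and a query with overlap $m=|W^\top\theta|\le1/2$. Write $\theta=me+\sqrt{1-m^2}\,u$, where $e$ is a unit vector in the range of $W$ and $u$ is a unit vector orthogonal to that range. With $b_i=e\cdot x_i$ and $\zeta_i=u\cdot x_i$,

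$$y_i=g\big(mb_i+\sqrt{1-m^2}\,\zeta_i\big)+\varsigma N_i. \tag{3}$$

Let $M$ be the matrix with rows $c_i$. Let the columns of $Q$ be an orthonormal basis of the column space of $M$, chosen as a function of $(a,y)$. The rows $q_i$ of $Q$ satisfy $\sum_iq_iq_i^\top=I$. Put $\xi=Q^\top\zeta$.

If $X$ has rows $x_i$, the optimizer's observation is equivalent to $(a,y)$ together with

$$(I-WW^\top)X^\top Q=u\xi^\top+Z. \tag{4}$$

The columns of $Z$ are independent standard Gaussians on the orthogonal complement of $W$ and $u$, and are independent of $(a,y,\xi)$.

Until the end of A.3 we use only (3) and the following property. The pairs $(a_i,b_i)$ are i.i.d., have standard Gaussian marginals, and are independent of $(\zeta,N)$. We record two facts.

First, let $\omega(m,b)=\mathbb E[y_i\zeta_i\mid b_i=b]$. Stein's identity gives $\omega=\sqrt{1-m^2}\;\mathbb E\,g'(mb+\sqrt{1-m^2}\,\zeta)$. The $j$-th derivative of the last expectation at $m=0$ is $\mathrm{He}_j(b)\,\mathbb Eg^{(j+1)}$, which vanishes for $j\le k-2$. By Taylor's theorem, for $|b|\le L$,

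$$|\omega|\le L^Cm^{k-1},\qquad|\partial_m\omega|\le L^Cm^{k-2}. \tag{5}$$

Second, call $(b,y)$ *typical* if $|b_i|\le L$ and $|y_i|\le L^{C_0}$ for all $i$. For large $C_0$ this fails with negligible probability. Given $(a,b,y)$, the $\zeta_i$ are independent, with densities

$$\pi_i(\zeta)=e^{-V_i(\zeta)}\ \propto\ \phi(\zeta)\exp\Big(-\big(y_i-g(mb_i+\sqrt{1-m^2}\,\zeta)\big)^2/2\varsigma^2\Big),$$

where $\phi$ is the Gaussian density. For typical data, integrating over $|\zeta|\le1$ shows that the normalizing constant is at least $e^{-L^C}$. Hence

$$\pi_i\le e^{L^C}\phi\qquad\text{for all }m\in[0,1/2]. \tag{6}$$

In particular, $\zeta_i\prec1$ conditionally, and each fixed conditional moment of $\zeta_i$ is at most a power of $L$.

### A.2 Projections onto the residuals

The next lemma is where the square loss enters. It holds for all $f$ and $h$, however badly scaled.

**Lemma 5.** *Condition on $(a,b)$ with all $|b_i|\le L$. Suppose the pairs $(y_i,Y_i)$ are independent, $Y_i\prec1$, $\mathbb EY_i^4\le L^C$, and $|\mathbb EY_i|+|\mathbb Ey_iY_i|\le\beta$. Then $Q^\top Y\prec1+\sqrt B\beta$.*

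*Proof.* Write $c_i=r_ih_i$, where

$$r_i=\frac{y_i-f(a_i)}{1+|f(a_i)|},\qquad h_i=(1+|f(a_i)|)\,h(a_i).$$

Then $r_i\prec1$ and $|\mathbb Er_iY_i|\le\beta$. Also $|r_i|\ge L^{-C}$ with probability at least $1/2$. This is clear if $|f(a_i)|\ge2L^{C_0}$, and otherwise it holds because $y_i$ has a bounded density.

Discard the indices with $h_i=0$. Partition the rest into groups $I_1,I_2,\dots$ by repeatedly removing a basis of maximal volume for the span of the remaining vectors. Such a basis is a barycentric spanner [20]. By Cramer's rule, every later vector is a combination of those in $I_l$ with coefficients in $[-1,1]$. So the forms $N_l(v)=\sum_{i\in I_l}(h_i\cdot v)^2$ satisfy $N_{l'}\le p^2N_l$ whenever $l'>l$.

Call a group good if $|r_i|\ge L^{-C}$ for all its members. Groups are good independently, each with probability at least $2^{-p}$. Let $l_0=\lceil L^2\rceil$. Outside a negligible event, every run of $l_0$ consecutive groups contains a good one. Charge each group to a good group among its $l_0$ predecessors. This gives, for all $v$,

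$$\sum_{l>l_0}N_l(v)\le p^2l_0\sum_{l\text{ good}}N_l(v)\le L^C|Mv|^2. \tag{7}$$

Now $|Q^\top Y|=\sup_v|Y\cdot Mv|/|Mv|$. The first $l_0$ groups contain at most $pl_0$ indices, so by Cauchy–Schwarz they contribute at most $L^C|Mv|$ to the numerator.

Let $\Pi$ be the orthogonal projection onto the space of vectors $(h_i\cdot v)_i$, with $i$ ranging over the other indices. It is deterministic and has rank at most $p$. By (7), those indices contribute at most $L^C|Mv|\,|\Pi(r_iY_i)_i|$. The mean of $(r_iY_i)_i$ has norm at most $\sqrt B\beta$, and (2) bounds the projection of its fluctuation. ∎

Taking $Y=\zeta$ and using (5) gives

$$\xi\prec1+\sqrt B\,m^{k-1}. \tag{8}$$

### A.3 Sensitivity of one step to the overlap

Let $H$ denote Hellinger distance, the $L^2$ distance between square roots of densities.

**Lemma 6.** *Let $\mathsf P_m$ be the law of $(a,b,y,\xi)$ under (3), with the law of $(a,b)$ held fixed. For $m\le1/2$,*

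$$H^2(\mathsf P_m,\mathsf P_0)\le L^C(m^2+Bm^4).$$

*Proof.* The full data $(a,b,\zeta,y)$ have score $\sum_i\ell_i$, where $\ell_i=\partial_m\log p_m(y_i\mid b_i,\zeta_i)$ has bounded moments of all orders. Our statistic is a function of the full data that does not involve $m$. Passing to a statistic preserves differentiability in quadratic mean, and replaces the score by its conditional expectation [21]. If $I(m)$ is the resulting Fisher information, then $H\le\frac12\int_0^m\sqrt{I}$. It therefore suffices to prove $I(m)\le L^C(1+Bm^2)$.

Write $\bar\ell_i=\mathbb E[\ell_i\mid b_i,y_i]$ and $\ell_i^\circ=\ell_i-\bar\ell_i$. The score of the statistic is

$$\sum_i\bar\ell_i+\mathbb E\Big[\sum_i\ell_i^\circ\ \Big|\ a,b,y,\xi\Big]. \tag{9}$$

*Step 1: the forward pass.* At $m=0$ the density $\pi_i$ is even and $\ell_i$ is odd in $\zeta_i$, so $\bar\ell_i=0$. For fixed typical $(b,y)$, the derivative

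$$\partial_m\bar\ell_i=\mathbb E[\partial_m\ell_i\mid b_i,y_i]+\operatorname{Var}(\ell_i\mid b_i,y_i)$$

is at most $L^C$ in size, by (6). Hence $\bar\ell_i\prec m$. These variables are independent and centered, so the first sum in (9) has second moment at most $1+L^CBm^2$.

*Step 2: motion of the conditional mean of $\xi$.* Let $\delta_i=\mathbb E[\ell_i^\circ\zeta_i\mid b_i,y_i]$. Differentiating under the integral gives $\mathbb E[\ell_i\zeta_i\mid b_i]=0$ and $\mathbb E[y_i\ell_i\zeta_i\mid b_i]=\partial_m\omega$. By (5) and Step 1, for $|b_i|\le L$, both $\mathbb E[\delta_i\mid b_i]$ and $\mathbb E[y_i\delta_i\mid b_i]$ are at most $L^Cm$ in size, up to a negligible term. Lemma 5 gives

$$\sum_iq_i\delta_i\prec1+\sqrt B\,m. \tag{10}$$

*Step 3: the rest of the law of $\xi$.* We claim that every function $\Phi$ of $(a,b,y,\xi)$ with $|\Phi|\le d^k$ satisfies

$$\Big|\mathbb E\Big[\Phi\sum_i\ell_i^\circ\Big]\Big|\le L^C(1+\sqrt B\,m)\|\Phi\|_2+\text{negligible}. \tag{11}$$

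This finishes the proof, on taking $\Phi$ to be the second term of (9) truncated at $d^k$. The truncation has negligible effect, because every $L^j$ norm of $\sum_i\ell_i^\circ$ is $O(\sqrt B)$.

To prove (11), condition on $(a,b,y)$ that is typical and satisfies (10). Call $i$ *heavy* if $|q_i|\ge L^{-C_1}$, with $C_1$ chosen below, and *light* otherwise. There are at most $pL^{2C_1}$ heavy indices. They contribute at most $L^C\|\Phi\|_2$ to (11), and at most $L^C$ to (10).

Let $\zeta'$ be a conditionally independent copy of $\zeta$, and put $D_i=\zeta_i'-\zeta_i$. Replacing $\zeta_i$ by $\zeta_i'$, and using that $\ell_i^\circ$ is centered, we get

$$\mathbb E[\ell_i^\circ(\zeta_i)\Phi(\xi)]=\mathbb E\big[\ell_i^\circ(\zeta_i')\big(\Phi(\xi+q_iD_i)-\Phi(\xi)\big)\big].$$

For light $i$, the same change in $\xi$ is produced by shifting each *other* coordinate $\zeta_j$ by

$$\tau_j=D_i\,\frac{q_j\cdot q_i}{1-|q_i|^2}.$$

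Indeed, $\sum_{j\ne i}q_j\tau_j=q_iD_i$ and $\sum_{j\ne i}\tau_j^2\le2D_i^2|q_i|^2$. Changing variables conditionally on $(\zeta_i,\zeta_i')$ gives

$$\mathbb E[\ell_i^\circ(\zeta_i)\Phi(\xi)]=\mathbb E\big[\Phi(\xi)\,\ell_i^\circ(\zeta_i')(\rho_i-1)\big],\qquad\rho_i=\prod_{j\ne i}\frac{\pi_j(\zeta_j-\tau_j)}{\pi_j(\zeta_j)}. \tag{12}$$

Let $U=\sum_jq_jV_j'(\zeta_j)$. Its terms are independent and centered, so $U\prec1$ by (2). Let $\mathcal E$ be the event that $|U|$ and all $|\zeta_j|,|\zeta_j'|$ are at most $L^{C_2}$. Choose $C_2$ so that this fails with negligible probability even when the threshold is lowered by one.

On the range $|\zeta|\le L^{C_2}+1$ we have $|V_j'|+|V_j''|\le L^C$. If $C_1$ is large and $|D_i|\le2L^{C_2}$, the shift $\tau$ therefore moves $U$ and each $\zeta_j$ by less than one. So $\mathcal E^c$ is also negligible under the law reweighted by $\rho_i$. We may thus restrict the right side of (12) to $\mathcal E$, at negligible cost.

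On $\mathcal E$, Taylor expansion gives $\log\rho_i=D_i\,q_i\cdot U+O(L^C|q_i|^2)$, with $C$ independent of $C_1$. For large $C_1$, the same expansion holds for $\rho_i-1$. Since $\sum_i|q_i|^2\le p$,

$$\sum_{i\text{ light}}\ell_i^\circ(\zeta_i')(\rho_i-1)=U\cdot\sum_{i\text{ light}}q_i\,\ell_i^\circ(\zeta_i')D_i+O(L^C).$$

The terms of the last sum are independent, with means $q_i\delta_i$. By (2) and (10), the right side is $\prec1+\sqrt B\,m$. Summing (12) over light $i$ proves (11). ∎

### A.4 The blind process

In the *blind process*, a query is answered as follows. Draw true samples $(x_i,y_i)$ and independent vectors $a_i\sim\mathcal N(0,I_p)$. Then answer as if the inputs had been $Wa_i+(I-WW^\top)x_i$. Equations (3) and (4) still hold. The only change is that $b_i$ is now independent of $a_i$.

We use the following result of Eldan, Koehler and Zeitouni [18, Theorem 1]. Let a measure on $\{\pm1\}^t$ be proportional to $\exp(\frac12s^\top Js+\mathbf h\cdot s)$, where $J$ is positive semidefinite with $\|J\|<1$ and $\mathbf h$ is arbitrary. Then every function $\varphi$ satisfies

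$$(1-\|J\|)\operatorname{Var}\varphi\le\sum_i\mathbb E\operatorname{Var}(\varphi\mid s_{-i}). \tag{13}$$

**Lemma 7.** *Let $T\le d/L^{12}$. In the blind process, with probability $1-o(1)$, all queries and the output have overlap at most $L^4/\sqrt d$ with $\theta$.*

*Proof.* We give the optimizer extra information. At step $t$, reveal $\hat G_t=X^\top Q$. Also reveal $v_t=s_tQ^\top z$, where $z=X\theta$ and $s_t$ is a hidden uniform sign. Then $\hat G_t=s_t\theta v_t^\top+Z_t$, where $Z_t$ has independent standard Gaussian columns on $\theta^\perp$.

Since $g$ is even, the signs of the $z_i$ are independent and uniform given their absolute values, $(a,y)$, $\theta$ and the past. This has two consequences. First, $s_t$ is independent of $\theta$, the past and $(a,y,v_t)$. Second, by Hoeffding's inequality, $|v_t|^2\le pL^4$ outside a negligible event. Note also that the law of $(a,y,v_t)$ given the past record does not depend on $\theta$ or on earlier signs.

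*The posterior.* Fix $t\le T$. Let $\hat G=[\hat G_1,\dots,\hat G_t]$, which has $n\le pT$ columns. Define the matrix $\mathsf V$ by $\mathsf Vs=(s_1v_1,\dots,s_tv_t)$.

Given $(\theta,s)$ and the preceding record, each column of $\hat G$ is a standard Gaussian vector conditioned on its inner product with $\theta$. The normalizing factor of this conditioning is $\phi$ at the prescribed value, which depends on neither $\theta$ nor $s$. Apply Bayes' rule one column at a time. Given the record and $s$, the vector $\theta$ is uniform on $\{|\theta|=1,\ \hat G^\top\theta=\mathsf Vs\}$. The posterior weight of $s$ is proportional to the prior density of $\hat G^\top\theta$ at $\mathsf Vs$, that is,

$$\mathbb P(s\mid\text{record})\ \propto\ \big(1-s^\top\mathsf V^\top(\hat G^\top\hat G)^{-1}\mathsf Vs\big)_+^{(d-n-2)/2}. \tag{14}$$

The usual singular value bounds for Gaussian matrices give, outside a negligible event,

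$$\|\hat G^\top\hat G/d-I\|\le pTL^4/d+C\sqrt{(pT+L^2)/d}\le L^{-5}.$$

Write $(\hat G^\top\hat G)^{-1}=(I+E)/d$, $J=\mathsf V^\top E\mathsf V$ and $\mathsf q(s)=s^\top Js$. Then $\|J\|=o(1)$ and $|\mathsf q|\le T$. The number $n_0=|\mathsf Vs|^2=o(d)$ does not depend on $s$. So (14) is proportional to $e^{\Xi(\mathsf q(s))}$, where

$$\Xi(\mathsf q)=\frac{d-n-2}{2}\log\Big(1-\frac{\mathsf q}{d-n_0}\Big).$$

On $[-T,T]$ we have $|\Xi'|\le1$ and $-1/d\le\Xi''\le0$.

*Comparison with an Ising model.* For $|\lambda|\le1$, let $\mathsf M_\lambda\propto e^{\lambda\mathsf q(s)}$. Adding $2\|J\|I$ to the interaction matrix $2\lambda J$ does not change this measure, so (13) applies. It gives

$$\operatorname{Var}_\lambda\mathsf q\le C\|J\|^2T\le T.$$

It also gives $\operatorname{Var}(\alpha\cdot s)\le2|\alpha|^2$ under every external field. Since $\mathsf M_\lambda$ is symmetric, integrating this bound twice yields $\mathbb E_\lambda e^{\alpha\cdot s}\le e^{|\alpha|^2}$.

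By continuity, there is $\mathsf q_0\in[-T,T]$ with $\mathsf q_0=\mathbb E_\lambda\mathsf q$ for $\lambda=\Xi'(\mathsf q_0)$. We have

$$-(\mathsf q-\mathsf q_0)^2/d\le\Xi(\mathsf q)-\Xi(\mathsf q_0)-\lambda(\mathsf q-\mathsf q_0)\le0.$$

By Jensen's inequality, the density of (14) with respect to $\mathsf M_\lambda$ is at most $e^{\operatorname{Var}_\lambda\mathsf q/d}\le2$. So for each $\alpha$ determined by the record, $|\alpha\cdot s|\le L|\alpha|$ outside a negligible event.

*Conclusion.* For a unit vector $w$ determined by the record,

$$w\cdot\theta=w^\top\hat G(\hat G^\top\hat G)^{-1}\mathsf Vs+w\cdot\theta_\perp.$$

The first term is $\alpha\cdot s$ with $|\alpha|\le CL^2/\sqrt d$. The vector $\theta_\perp$ has norm at most one and a uniform direction in dimension $d-n$. Hence $|w\cdot\theta|\le CL^3/\sqrt d$ outside a negligible event. A union bound over the columns of all queries and the output finishes the proof. ∎

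### A.5 Proof of Theorem 1(a)

Treat the output as query number $T+1$. Since $T_*=\max\{\min\{d,d^2/B\},\,d/B^{1/(k-1)}\}$, we prove the two bounds separately.

*The bound $\min\{d,d^2/B\}$.* Fix $\theta$. Stop both the true and the blind process at the first query with overlap above $\bar m=L^4/\sqrt d$.

By (4), the two answers to a query are the same randomized function of $(a,y,\xi)$. At $m=0$ the two laws of $(a,y,\xi)$ coincide. By Lemma 6 and the triangle inequality, the answers to any query before stopping are within $L^C(\bar m^2+B\bar m^4)$ in squared Hellinger distance.

The bound is uniform over histories, so the corresponding lower bounds on Hellinger affinity multiply over steps. The stopped records therefore satisfy

$$H^2\le TL^C\big(1/d+B/d^2\big).$$

This is $o(1)$ when $T\le\min\{d,d^2/B\}/L^{C+1}$. After averaging over $\theta$, the conclusion of Lemma 7 transfers to the true process.

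*The bound $d/B^{1/(k-1)}$.* We use a truncated change of measure, in the spirit of [19]. Let $\bar m=\min\{1/L,\,B^{-1/(2k-2)}\}$.

The law of $(a,y)$ depends on $\theta$ only through $\mathbf m=W^\top\theta\in\mathbb R^p$. By the Gaussian label noise, two values of norm at most $1/2$ give laws within $C\sqrt B\,|\mathbf m-\mathbf m'|$ in total variation. Fix an $e^{-L^2}$-net of that ball, with at most $e^{CL^2}$ points.

Define a null answer that does not depend on $\theta$. Draw $\mathbf m'$ uniformly from the net, draw $(a,y)$ from the corresponding law, and replace (4) by independent standard Gaussian columns orthogonal to $W$.

For a query with overlap at most $\bar m$, the likelihood ratio of the true answer to the null answer has two factors.

- The factor from $(a,y)$ is at most $2e^{CL^2}$ outside a negligible event, by comparison with the nearest net point.
- The other factor is the conditional density of $\xi$, divided by the standard Gaussian density at $\xi$. By the Cauchy–Binet formula, $Q$ has a maximal minor of size at least $B^{-p/2}$. So (6) bounds the numerator by $B^{p/2}e^{pL^C}$. By (8) we have $\xi\prec1$, so the denominator is at least $e^{-L^C}$.

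The ratio is thus at most $e^{L^C}$, outside an event of negligible true probability. Under the null, the queries are independent of $\theta$. The probability that query $t+1$ is the first with overlap above $\bar m$ is therefore at most

$$e^{tL^C}\cdot2p\,e^{-d\bar m^2/2p}+\text{negligible}.$$

The sum over $t\le T$ is $o(1)$ when $1\le T\le d\bar m^2/L^{C+1}$. Finally, $d\bar m^2\ge dB^{-1/(k-1)}/L^2$. ∎

### A.6 Proof of Theorem 1(b)

We use noisy power iteration. Let $e$ be a unit vector in dimension $n\le d$, and let the current iterate have overlap $\chi=|w\cdot e|\ge1/(L^2\sqrt n)$. Suppose the next iterate is the normalization of $\alpha e+\mathbf n$, where

$$\mathbb E(e\cdot\mathbf n)^2\le v^2,\qquad\mathbb E|\mathbf n|^2\le nv^2,\qquad|\alpha|\ge L^4\sqrt n\,v\chi. \tag{15}$$

With probability $1-2/L^2$ we have $|e\cdot\mathbf n|\le Lv$ and $|\mathbf n|\le L\sqrt n\,v$. The new overlap is then at least $(1-1/L)\,L^3\chi/(1+L^3\chi)$. So $\lceil L\rceil$ iterations reach overlap $1-o(1)$ with probability $1-o(1)$. A random start meets the initial condition with probability $1-o(1)$.

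By Stein's identity, for a unit vector $w$,

$$\mathbb E\big[y^r\big((w\cdot x)x-w\big)\big]=\mathbb E[y^r\mathrm{He}_2(z)]\,(w\cdot\theta)\,\theta, \tag{16}$$

$$\mathbb E\big[y\,\mathrm{He}_{k-1}(w\cdot x)\,x\big]=\mathbb E[g^{(k)}]\,(w\cdot\theta)^{k-1}\theta. \tag{17}$$

*An algorithm with $\tilde O(d)$ steps.* Cut the line into intervals of length $e^{-L^2}$. Choose a set that contains a fraction $1/B$ of the Gaussian mass of each interval. Take $f=0$, and let $h$ indicate that the first coordinate of $a$ lies in this set.

With probability at least $1/3$, exactly one sample is selected, and the answer then reveals that sample. Redraw its selected coordinate from the Gaussian law on its interval. The result is within negligible total variation of a fresh sample. Averaging (16) over $L^Cd$ such samples per iteration meets (15) with $n=d$.

*An algorithm with $\tilde O(n+d^2/B)$ steps, where $n=\lceil d/B^{1/(k-1)}\rceil$.* Choose a random subspace of dimension $n$. With probability $1-o(1)$, the projection of $\theta$ onto it is $m_0e$, with $|e|=1$ and $m_0\ge\sqrt{n/d}/L$.

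First run power iteration inside this subspace. Estimate each of the $n$ coordinates of (16) from the pairs $(a_i,y_i)$ of $t_1$ separate steps. This needs only width two. We have $|\alpha|\asymp m_0^2\chi$ and $v^2=C/(Bt_1)$. So (15) holds with $t_1=\lceil L^Cd^2/(nB)\rceil$. After $\tilde O(n+d^2/B)$ steps, $|w\cdot\theta|\ge m_0/2$.

Next run power iteration in $\mathbb R^d$, estimating (17) from the gradients of $t_2$ steps. Now $|\alpha|\asymp\chi^{k-1}$ and $v^2=C/(Bt_2)$. So (15) holds once $t_2\ge L^Cd/\big(B(n/d)^{k-2}\big)$. Since $B(n/d)^{k-1}\ge1$, it suffices to take $t_2=\lceil L^Cn\rceil$.

The better of the two algorithms gives the claim. ∎

## Appendix B. Dynamics of LA-DiLoCo

### B.1 The mean pseudo-gradient

The data law is unchanged by $\theta\to-\theta$, so we may take $m=w\cdot\theta>0$. Let $u=P_w\theta/\sqrt{1-m^2}$, and let $v=P_w\psi_S/\eta$ be the rescaled displacement of one worker. By rotational symmetry, $\mathbb Ev=\mu(m)u$ for a scalar $\mu(m)$.

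Let $\eta=\varepsilon/\sqrt d$ with $\varepsilon\le1$, and put $\hat m=m+\eta$. Induction over the $S$ steps shows that, in every fixed $L^j$ norm,

$$|\psi_t-w|=O(\varepsilon),\qquad u\cdot\psi_t=O(\eta),\qquad\theta\cdot\psi_t=O(\hat m). \tag{18}$$

In particular, $\mathbb E|v|^2\le Cd$ and $\mathbb E(u\cdot v)^2\le C$.

**Lemma 8.** *In both cases of Theorem 4:*

*(a) for each sufficiently small fixed $\varepsilon$, there are $c_0,C,m_*>0$ such that, for large $d$, we have $c_0\kappa m\le\mu(m)\le Cm$ whenever $1/(2L\sqrt d)\le m\le m_*$;*

*(b) $\mu(m)=S\sqrt{1-m^2}\,\Gamma(m)+O(\varepsilon)$, uniformly in $m$ and $d$.*

*Proof.* (b) By (18), each inner step changes $\mathbb E[u\cdot\psi_t]$ by $\eta\,\mathbb E[c(w\cdot x,y)\,u\cdot x]+O(\eta\varepsilon)$. By Stein's identity, the expectation equals $\sqrt{1-m^2}\,\Gamma(m)$.

(a) *Spherical inner optimizer.* Consider one step from a unit vector $\psi$ with signed overlap $s$. Let $a=\psi\cdot x$, and let $\zeta$ be the coordinate of $x$ along $P_\psi\theta$, so that $z=sa+\sqrt{1-s^2}\,\zeta$. Put $\Omega=(1+\eta^2c^2|P_\psi x|^2)^{-1/2}$. The next iterate has mean

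$$A(s)\psi+\eta D(s)P_\psi\theta,\qquad A(s)=\mathbb E\,\Omega,\qquad D(s)=\frac{\mathbb E[\Omega c\zeta]}{\sqrt{1-s^2}}.$$

On $|s|\le1/2$, the derivatives of $A$ and $D$ are bounded uniformly in $d$. The substitution $(s,\zeta)\to(-s,-\zeta)$ preserves $y$, so $A$ is even and $D$ is odd. Since $\eta^2|P_\psi x|^2\to\varepsilon^2$ in every $L^j$,

$$D'(0)\ \longrightarrow\ \mathbb E\big[a\,\zeta\,\partial_\zeta\Psi_\varepsilon\big(c(a,g(\zeta)+\varsigma N)\big)\big]=\Lambda_\varepsilon. \tag{19}$$

The last equality is the identity $\mathbb E[\zeta\varphi'(\zeta)]=\mathbb E[\mathrm{He}_2(\zeta)\varphi(\zeta)]$.

Write $A_0=A(0)$, which is bounded away from zero, and $m_t=\theta\cdot\psi_t$. We have shown that

$$\mathbb E[\psi_{t+1}\mid\psi_t]=\big(A_0+O(m_t^2)\big)\psi_t+\eta D'(0)\,m_t\theta+O(\eta m_t^2).$$

This also holds for $|m_t|>1/2$, because $|\mathbb E[\Omega cP_\psi x]|\le C$. Taking the inner product with $\theta$ and using (18) gives $\mathbb Em_t=A_0^tm+O(\hat m^2)$. Taking it with $u$ then gives

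$$\mathbb E[u\cdot\psi_{t+1}]=A_0\,\mathbb E[u\cdot\psi_t]+\eta D'(0)A_0^tm+O(\eta\hat m^2).$$

Therefore $\mu(m)=SA_0^{S-1}(\Lambda_\varepsilon+o(1))\,m+O(\hat m^2)$. In the stated range $\eta^2=o(m)$, so the claim follows for small $m_*$.

*Plain inner optimizer.* For $\psi$ with $|\psi|^2=q$ and $\psi\cdot\theta=s$, Stein's identity gives

$$\mathbb E[c(\psi\cdot x,y)\,x]=-\varrho(q,s)\,\psi+\Gamma(q,s)\,\theta,$$

where $\varrho=-\mathbb E\,\partial_ac$ and $\Gamma(q,s)=\mathbb E[g'(z)\sigma'(\psi\cdot x)]$.

For jointly Gaussian variables, differentiating the expectation of a product in their covariance differentiates both factors. Since $\mathbb Eg^{(j)}=0$ for $1\le j<k$, we obtain

$$\varrho(q,s)=F'(q)+O(|s|^k),\qquad\Gamma(q,s)=\Gamma_k(q)s^{k-1}+O(|s|^k).$$

The implied constants are polynomial in $q$. The function $\Gamma_k$ is smooth, and $\Gamma_k(1)>0$ by admissibility.

After the first step, $u\cdot\psi_1=\eta c\zeta$, $m_1=m+\eta cz$ and $q_1=1+2\eta ca+\eta^2c^2|x|^2$. Hence

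$$\mu(m)=\sqrt{1-m^2}\,\big(\Gamma(1,m)+\mathbb E\,\Gamma(q_1,m_1)\big)-\eta\,\mathbb E[F'(q_1)c\zeta]+O(\eta\hat m^k).$$

Since $k\ge4$, the bracket equals $m^{k-1}\big(2\Gamma_k(1)+O(\varepsilon+m)\big)+O(\eta\hat m^2)$. Its first term is nonnegative for small $\varepsilon$ and $m$.

As in the spherical case, $-\mathbb E[F'(q_1)c\zeta]$ is an odd function of $m$ with bounded derivatives, and its derivative at zero tends to $\Lambda_\varepsilon$. Thus

$$\mu(m)\ge\eta(\Lambda_\varepsilon-o(1))\,m-C\eta\hat m^2.$$

The same expansion gives $\mu(m)\le Cm$. Since $\eta=\varepsilon\kappa$, the claim follows. ∎

### B.2 Proof of Theorem 4

We use the drift and martingale decomposition of [8], applied to $\log m$.

Let $m_-\ge1/(L\sqrt d)$, and let $m_+<1$ be a constant. Suppose that $\mu(m)\ge c_0\kappa m$ on $[m_-/2,m_+]$ and $|\mu(m)|\le Cm$ on $[m_-/2,1)$. We claim that, from any start with $m\ge m_-$, $K$ rounds give $m\ge m_+-o(1)$ with probability $1-o(1)$.

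Let $\bar v$ be the average of $v$ over the workers. One round gives

$$m'=m\,\frac{1+\beta+Y}{\sqrt{1+\gamma^2|\bar v|^2}},\qquad\beta=\frac{\gamma\sqrt{1-m^2}\,\mu}{m},\qquad Y=\frac{\gamma\sqrt{1-m^2}\,(u\cdot\bar v-\mu)}{m}.$$

Here $Y$ is conditionally centered and $|\beta|\le C\gamma=o(1)$. If $|Y|\le1/4$, then

$$\log\frac{m'}{m}\ge\big(\beta-2\beta^2-\gamma^2\mu^2\big)+Y-\big(2Y^2+\gamma^2|\bar v-\mathbb E\bar v|^2\big). \tag{20}$$

The first bracket is at least $c_1\gamma\kappa$ on $[m_-/2,m_+]$, for a constant $c_1>0$. It is at least $-C\gamma$ above $m_+$.

Stop the process if $m<m_-/2$. Up to stopping, the expected sum of the last bracket over $K$ rounds is at most

$$CK\gamma^2\Big(\frac{1}{Rm_-^2}+\frac dR\Big)=O(1/L).$$

By Markov's and Doob's inequalities, with probability $1-o(1)$, this sum and all partial sums of $Y$ are at most $L^{-1/4}$ in absolute value. On that event (20) always applies, and its random terms contribute $o(1)$ over every interval of rounds.

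It follows that the process never stops. It exceeds $m_+$ within $K$ rounds, because $K\gamma\kappa\ge L^2\gg\log(1/m_-)$. Summing (20) from the last round with $m>m_+$ shows that the final value is at least $m_+-o(1)$. This proves the claim.

A uniform start has $|m|\ge1/(L\sqrt d)$ with probability $1-o(1)$. For the first $K$ rounds, apply the claim with $m_-=1/(L\sqrt d)$ and $m_+=m_*$, using Lemma 8(a) and $|\mu|\le C$. Then use Lemma 8(b) to choose $\varepsilon'$ so that $\mu$ is bounded below by a positive constant on $[m_*/4,\,1-\delta/2]$. For the last $K$ rounds, apply the claim with $m_-=m_*/2$ and $m_+=1-\delta/2$. ∎

### B.3 Proof of Proposition 3

The Taylor coefficient of $\varepsilon^{2j}c^{2j+1}$ in $\Psi_\varepsilon(c)$ is

$$\alpha_j=\binom{-1/2}{j}\ \ \text{(spherical)},\qquad\alpha_j=-\frac{F^{(j+1)}(1)}{j!}=-\frac{\mathbb E[(\sigma-\mathbb Ey)^2\mathrm{He}_{2j+2}]}{2^{j+1}j!}\ \ \text{(plain)}.$$

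Define the polynomials $\mathsf Q_n(s)=\mathbb E[\mathrm{He}_2(z)(y-s)^n]$. Let $n=2j+1$ be the least odd index with $\mathsf Q_n\not\equiv0$. It exists by the standing assumption, and $n\ge3$ because $k\ge4$. Then

$$\Lambda_\varepsilon=\alpha_jJ_n\,\varepsilon^{2j}+O(\varepsilon^{2j+2}),\qquad J_n=\mathbb E\big[a\,\sigma'(a)^n\,\mathsf Q_n(\sigma(a))\big].$$

So the condition on $\Lambda_\varepsilon$ holds whenever $\alpha_jJ_n>0$.

(a) Write $\mathsf H=\mathrm{He}_k$ and $\mathsf G=\mathrm{He}_{k-1}$. We have $\Gamma(m)=k\cdot k!\,m^{k-1}$. Stein's identity gives

$$\mathbb E[y^2\mathrm{He}_2]=2k\cdot k!,\qquad\mathbb E[y^3\mathrm{He}_2]=3k\,\mathbb E[z\mathsf H^2\mathsf G].$$

Hence $n=3$, and

$$J_3=3k^4\big(\mathbb E[z\mathsf H^2\mathsf G]\,\mathbb E[z\mathsf G^3]-2\,k!\,\mathbb E[z\mathsf H\mathsf G^3]\big).$$

Products of Hermite polynomials have nonnegative Hermite coefficients. Keeping only degree $k$ in the inner product of $z\mathsf H\mathsf G$ with $\mathsf G^2$ gives

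$$k!\,\mathbb E[z\mathsf H\mathsf G^3]\ge\mathbb E[z\mathsf H^2\mathsf G]\,\mathbb E[\mathsf G^2\mathsf H].$$

Both factors on the right are positive for even $k$. From $\mathsf H=z\mathsf G-\mathsf G'$ and $\mathbb E[z\mathsf G^3]=3\,\mathbb E[\mathsf G^2\mathsf G']$, we get $\mathbb E[z\mathsf G^3]=\frac32\mathbb E[\mathsf G^2\mathsf H]$. Since $\frac32<2$, it follows that $J_3<0$.

Finally, $\alpha_1<0$ in both cases, because $\mathbb E[\mathsf H^2\mathrm{He}_4]>0$.

(b) Let $g_i$ and $\sigma_i$ be the coefficients in the orthonormal Hermite basis. For $m\in[0,1]$,

$$\Gamma(m)=\sum_{i\ge k}i\,g_i\sigma_i\,m^{i-1}\ge m^{k-1}\Big(kg_k^2-\|\sigma-g\|_2\Big(\sum_ii^2g_i^2\Big)^{1/2}\Big).$$

So the condition on $\Gamma$ holds throughout an $L^2$ neighborhood of $g$.

Choose $\sigma_0=g+t_0\mathrm{He}_{j+1}$ in that neighborhood, with $t_0$ as small as desired and $\alpha_j\ne0$. This is possible because $\alpha_j$ is a nonzero polynomial in $t_0$. Pick $a_0\ne0$ with $\mathsf Q_n(\sigma_0(a_0))\ne0$, and a smooth compactly supported function $\varphi$ with $\int(\varphi')^n\ne0$. Put $\sigma(a)=\sigma_0(a)+t\,\varphi((a-a_0)/\tau)$.

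As $\tau\to0$, we have $\sigma\to\sigma_0$ in $L^2$, the coefficient $\alpha_j$ converges to its value at $\sigma_0$, and

$$\tau^{n-1}J_n\ \longrightarrow\ t^na_0\,\phi(a_0)\int\varphi'(s)^n\,\mathsf Q_n\big(\sigma_0(a_0)+t\varphi(s)\big)\,ds.$$

For small fixed $t>0$ this limit is nonzero. Since $n$ is odd, replacing $\varphi(s)$ by $\varphi(-s)$ reverses its sign. One of the two choices gives $\alpha_jJ_n>0$ for all small $\tau$. ∎
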